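# Continuous-time policy evaluation with more features than samples: path intersections and the critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unregularized least-squares temporal-difference (LSTD) estimator for an elliptic diffusion on the $d$-dimensional torus. The data form one trajectory of length $T$, observed with stepsize $\eta$, and the features are the indicators of $m$ cells. When the cells are smaller than a typical step, we bound the mean-squared error at the observed states by $(1+m\eta^2)/T$, up to logarithmic factors and discretization terms. We also show that the term $m\eta^2/T$ cannot be improved. LSTD therefore tolerates about $T/\eta^2$ features, although there are only $T/\eta$ samples. Beyond that number it degenerates to the Monte Carlo return.

For $d\le 3$, one can let $\eta\to0$ and $m\to\infty$ with $T$ fixed and keep an error of order $T^{-1}\log^3T$, even when almost every sample is alone in its cell. For $d\ge4$, cells this fine give only the Monte Carlo return. The proof represents LSTD exactly as a sum over rewirings of the trajectory into a path and at most one loop.

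## 1 Introduction

Consider the diffusion and value function
$$dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t,\qquad f^\star(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt .$$
Mou [Mou25] analyzed the LSTD estimator of $f^\star$ with $m$ smooth features, computed from one trajectory of length $T$. His Sobolev-norm bound applies once $T$ is at least nearly linear in $m$. He found that the statistical error grows more slowly with $m$ than it does in regression, which favors unusually rich feature spaces.

This paper examines the far end of that tradeoff, where $m$ exceeds the number of samples. We ask two questions.

1. Can LSTD remain accurate when $m\to\infty$ and $T$ stays fixed?
2. How many features can it use before it does no better than the realized return?

Concentration of the LSTD matrix cannot answer them, because that matrix is singular in this regime. We answer both for indicator features.

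- We prove an error bound of order $(1+m\eta^2)/T$, up to logarithms and discretization terms, with no condition relating $T$ to $m$. The bound applies when almost all cells are unvisited.
- We prove a lower bound of order $m\eta^2/T$ for the same estimator, and show that it collapses to Monte Carlo when $m\gg T/\eta^2$.
- For cells finer than one step, we deduce that the first question has a positive answer exactly when $d\le3$. These are the dimensions in which Brownian paths have double points [DEK50].

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

**Notations:** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. For a vector $u$ and an index set $G$, put $u(G)=\sum_{v\in G}u_v$. The integral of $\Psi$ against a measure $\mu$ is $\mu[\Psi]$. The positive constants $c,C$ depend only on $(d,\beta,b,\Lambda,r)$ and may change between lines.

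### 1.1 Additional related works

**Continuous-time RL:** The estimator comes from [MZ24, Mou25], and [Mou26] extends the elliptic approach to control with nonlinear function classes. These papers use smooth approximations and a Sobolev loss. Our loss is weaker and our features are discontinuous, so our results concern a different regime and do not imply theirs.

**Statistical estimation of value functions:** The error of LSTD at the observed states was studied in [LGM10], whose bounds need fewer features than samples. The sharp tabular theory of [LWCC24] starts at $m/(1-\gamma)$ samples for discount factor $\gamma$, which corresponds to $m\lesssim T$ here. Infinitely many features can be handled with a penalty [DW22]. The fixed points and spectra of overparameterized TD are studied in [X+22, Tho22]. We know of no earlier consistency result for unregularized LSTD on a diffusion with more features than samples.

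The closest ideas come from finite-state episodic problems. Grünewälder and Obermayer [GO11] relate LSTD to the Rao–Blackwellization of Monte Carlo. They show that the two agree for acyclic chains, and that cycles and discounting generally separate them. Cheikhi and Russo [CR23] attribute the asymptotic advantage of TD to the pooling of trajectories that meet. Our setting has one trajectory, a discount, many cycles, and a sequence of cells that is not Markov.

**Tools:** We use Nummelin's splitting [Num78] and the exchangeability of transitions out of a state [DF80]. The determinant in Section 4.1 is that of the BEST theorem and Whittle's formula [AB51, Whi55]. Related averages of determinants and adjugates appear in [MSS18, DLM20]. Our measure on cycles is the Markov loop measure [LJ11].

## 2 Preliminaries

The state space is $\mathbb T^d$, and the process is stationary with density $\xi$. Fix $\eta\le1$ and $T\ge4$ such that $N=T/\eta$ is an integer, and put $\gamma=e^{-\beta\eta}$. We observe $x_k=X_{k\eta}$ and rewards $R_k\in[-1,1]$ for $k\in[N+1]$. Given the trajectory, the rewards are independent, and the law of $R_k$ depends only on $x_k$ and has mean $r(x_k)$.

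### 2.1 Time discretization and function approximations

Partition $\mathbb T^d$ into $m$ congruent cubes, called cells, and let $A(x)$ be the cell containing $x$. We use the second-order LSTD estimator of [Mou25] with the cell indicators as features. Thus $\hat f$ is constant on cells and satisfies
$$\sum_{k\in[N]:\,x_k\in A}\big\{\hat f(x_k)-\gamma\hat f(x_{k+1})-\eta(\kappa_0R_k+\kappa_1R_{k+1})\big\}=0\quad\text{for every cell }A,\tag{1}$$
where $\kappa_0=\int_0^1e^{-\beta\eta s}(1-s)\,ds$ and $\kappa_1=\int_0^1e^{-\beta\eta s}s\,ds$. We set $\hat f=0$ on cells for which the sum is empty. By contraction, the solution is unique and $|\hat f|\le\eta/(1-\gamma)\le C$. Its risk is
$$\mathcal R=\frac1N\sum_{k=1}^N\mathbb E\big(\hat f(x_k)-f^\star(x_k)\big)^2 .$$

### 2.2 Motivating example: the Monte Carlo return

If all samples lie in different cells, then (1) sets every temporal difference to zero. The fitted values are then discretizations of the realized returns $G_k=\int_0^\infty e^{-\beta t}r(X_{k\eta+t})\,dt$. By Itô's formula,
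$$\mathbb E\big(G_k-f^\star(x_k)\big)^2=v_{\rm MC}:=\frac1{2\beta}\mathbb E_\xi\big[\nabla f^{\star\top}\Lambda\nabla f^\star\big],$$
which does not decrease with $T$.

One might expect this failure as soon as $m\gg N$. However, a stretch of unit duration contains $1/\eta$ samples, so it shares about $T/(m\eta^2)$ cells with the rest of the path. At each shared cell, LSTD averages different futures. We show that this count governs the error.

## 3 Main results

### 3.1 Assumptions

**(Smooth)** The functions $b,\Lambda,r$ are $C^\infty$ on $\mathbb T^d$.

**(UE)** There is $\lambda_{\min}>0$ such that $\Lambda(x)\succeq\lambda_{\min}I$ for all $x$.

Under these assumptions $f^\star$ is smooth, and the transition density $P_t(x,y)$ satisfies, for some constant $C_0$,
$$C_0^{-1}\le\xi\le C_0,\qquad \big|P_t(x,y)/\xi(y)-1\big|\le C_0t^{-d/2}e^{-t/C_0}\qquad(t>0),\tag{2}$$
$$P_t(x,y)\le C_0t^{-d/2}e^{-|x-y|^2/(C_0t)},\qquad |\nabla_x\log P_t(x,y)|\le C_0\Big(\frac1{\sqrt t}+\frac{|x-y|}t\Big)\qquad(t\le1).\tag{3}$$
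These standard facts come from the two-sided Gaussian bounds of [Aro67] and the logarithmic gradient bound of [She91], by periodization and Doeblin's theorem.

### 3.2 Main statistical guarantees

The role of the approximation error is played by
$$\Delta^2:=\frac{m^{-2/d}}{\eta}\log N ,$$
which compares the width of a cell with the length of one step.

**Theorem 1.** *Under (Smooth) and (UE), for every $d$ and $m$,*
$$\mathcal R\le C\Big(\frac{1+m\eta^2}{T}+\eta\Big)\log^3T+C\Delta^2 .$$

The proof is in Section 4.2. The term $m\eta^2/T$ equals the regression rate $m/N$ divided by $1/\eta$, which is the order of the effective horizon. A longer effective horizon thus increases the number of features that LSTD can use. The next theorem shows that this term has the right order.

**Theorem 2.** *Assume (Smooth) and (UE).*

*(a) Suppose that $f^\star$ is not constant. If $\eta\le c$, $\Delta\le c$ and $m\ge C(N+\eta^{-2})$, then*
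$$\mathcal R\ge c\min\{1,\ m\eta^2/T\}.$$

*(b) For every $m$,*
$$\frac1N\sum_{k=1}^N\mathbb E\big(\hat f(x_k)-G_k\big)^2\le C\Big(\frac{T}{m\eta^2}+\Delta^2+\eta+\frac1T\Big).$$

The proof is in Section 4.3.

### 3.3 An illustrative example

Cells are finer than a step when $m\gg\eta^{-d/2}$. At fixed $T$, the statistical error stays small only if $m\lesssim\eta^{-2}$. The two requirements are compatible exactly when $d<4$.

**Corollary 1.** *Fix $T$ and $\alpha>d/2$, and let $\eta\to0$ with $m\sim\eta^{-\alpha}$.*

*(a) If $\alpha\le2$, which is possible exactly when $d\le3$, then $\limsup\mathcal R\le CT^{-1}\log^3T$.*

*(b) If $\alpha>2$, which is automatic when $d\ge4$, then $\limsup|\mathcal R-v_{\rm MC}|\le CT^{-1/2}$.*

Part (a) is immediate from Theorem 1. Part (b) follows from Theorem 2(b) and the triangle inequality.

For instance, take $d\le3$ and $\alpha=2$. By (2), a given sample shares its cell with probability at most $CN/m+C\eta^{-3/2}/m$, which tends to zero. So $\hat f$ has zero temporal difference at all but a vanishing fraction of the samples, and yet its error is nearly parametric.

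Accuracy at the observed states also yields an estimate on the whole torus. Partition $\mathbb T^d$ into cubes of side $1/\lceil\sqrt T\rceil$. On each cube, let $\bar f$ be the average of the fitted values $\hat f(x_k)$ over the samples in it, or zero if there are none.

**Corollary 2.** *If $d\le3$ and $\eta\le1/T$, then $\mathbb E\|\bar f-f^\star\|^2_{L^2(\xi)}\le C(\mathcal R+1/T)$.*

The proof is in Appendix B.

### 3.4 Technical highlight: rewiring the trajectory

Two visits to the same cell have nearly exchangeable futures. Splitting makes this exact for most visits. Appendix A.1 shows that when $\Delta\le c$, there are numbers $\theta\in[1/2,1)$ and $\rho\le\min\{1,C(\Delta+1/N)\}$ with $(1+\rho)\theta\ge1$ and the following property. Each cell $A$ has a probability density $Q_A$, supported on a set $D_A$, such that
$$\theta Q_A(y)\le P_\eta(x,y)\le(1+\rho)\theta Q_A(y),\qquad P_\eta(x,D_A)\ge1-N^{-2}\qquad(x\in A,\ y\in D_A).\tag{4}$$
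Put $\pi_1(x,y)=\theta Q_{A(x)}(y)$ and $\pi_0=P_\eta-\pi_1$.

A *configuration* assigns to each *visit* $v\in[N]$ a position $x_v$, a reward $R_v$, a label $\chi_v\in\{0,1\}$ and a successor $v^+$. The successor map is a bijection from $[N]$ to $([N]\setminus\{o\})\cup\{\partial\}$, for some initial visit $o$. A configuration therefore consists of one path from $o$ to $\partial$ and possibly some cycles. Let $S_{vw}=1\{v^+=w\}$.

Define a finite measure $\mu$ on configurations by the density
$$\frac1{N!}\,\xi(x_o)\prod_{v}\pi_{\chi_v}(x_v,x_{v^+}),\tag{5}$$
with rewards drawn from their conditional laws. When $v^+=\partial$, the factor is $\theta$ for label $1$ and $1-\theta$ for label $0$. We need two restrictions of $\mu$.

- The restriction $\mu_0$ to acyclic configurations is the law of the first $N$ observations, randomly named and labelled. Each label is Bernoulli$(\theta)$, independent of the current position and the past. We write $\mathbb E$ for $\mu_0$, and refer to a visit on the path by its rank along the path.
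- The restriction $\mu_1$ to configurations with exactly one cycle $\mathcal C$ has the following form on $\{|\mathcal C|=\ell\}$, after summing over a root $v\in\mathcal C$. The path is a stationary labelled chain of length $N-\ell$. Independently, the cycle read from $v$ has density $\prod_{w\in\mathcal C}\pi_{\chi_w}(x_w,x_{w^+})$, of total mass $\int P_{\ell\eta}(x,x)\,dx$. This holds because there are exactly $N!$ rooted successor maps of this shape.

The visits with label $1$ in a given cell form a *class*, and each visit with label $0$ is a class by itself. A *rewiring* permutes the successors within each class. Rewirings preserve (5), because $\pi_1(x,y)$ depends on $x$ only through its cell. We call a quantity *invariant* if rewirings do not change it.

Let $E$ and $\tilde E$ be the orthogonal projections of $\mathbb R^N$ that average over cells and over classes, respectively. Both $ES$ and $\tilde ES$ are invariant.

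**Lemma 1.** *Let $\Phi,u\in\mathbb R^N$ be bounded and invariant, and let $y=(I-\tilde ES)u$. Then*
$$\mathbb E\langle\Phi,u\rangle=\mathbb E\sum_{v\le w}\Phi_vy_w+\mu_1\big[\Phi(\mathcal C)\,y(\mathcal C)\big].$$

The proof is in Section 4.1. The lemma inverts the empirical Bellman operator without assuming that it is close to its mean. In our application the two terms on the right nearly cancel. We exhibit the cancellation by cutting loops out of the path at its self-intersections.

## 4 Proofs

Put $h_j=(j\eta)^{-d/2}e^{-j\eta/C_0}$ and $H=\sum_{j\ge1}jh_j$. Summation gives $H\le C\eta^{-2}$ for $d\le3$, and $H\le C\eta^{-d/2}\log(e/\eta)$ for $d\ge4$. Hence, in every dimension,
$$H\le C(\eta^{-2}+m\Delta^2)\qquad\text{when }\Delta\le1.\tag{6}$$

### 4.1 Proof of Lemma 1

Let $S^\sigma$ be the successor matrix after a uniformly random rewiring $\sigma$. Its mean is $\tilde ES$. We claim that for every matrix $B$,
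$$\operatorname{avg}_\sigma\det(B-S^\sigma)=\det(B-\tilde ES).\tag{7}$$
To see this, average over one class at a time, and expand the determinant multilinearly in the rows of that class. A term that takes two or more of these rows from $S^\sigma$ changes sign when two of them are swapped, so its average is zero. The corresponding term for $\tilde ES$ has two equal rows and also vanishes. The other terms are affine in these rows of $S^\sigma$, which proves (7). Differentiating in $B$ gives the same identity for adjugates.

The matrix $I-S^\sigma$ has one diagonal block for the path and one for each cycle. The path block has determinant $1$ and inverse $(1\{v\le w\})_{v,w}$. A cycle block has determinant $0$, and its adjugate is the all-ones matrix. Therefore
$$\det(I-\tilde ES)=\text{the fraction of rewirings that are acyclic}.\tag{8}$$
Moreover, $\operatorname{adj}(I-S^\sigma)$ equals $(1\{v\le w\})_{v,w}$ if there is no cycle, $1_{\mathcal C}1_{\mathcal C}^\top$ if there is one, and $0$ otherwise.

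Substitute these expressions into
$$\det(I-\tilde ES)\,\langle\Phi,u\rangle=\Phi^\top\operatorname{adj}(I-\tilde ES)\,y,$$
which holds even when the determinant vanishes. Integrating against the rewiring-invariant measure $\mu$ proves the lemma. ∎

### 4.2 Proof of Theorem 1

Since $\mathcal R\le C$, we may assume $\Delta\le c$. Put $M=m+\eta^{-2}+N$, so that
$$H\le CM,\qquad \eta M/N=(1+m\eta^2)/T+\eta.$$
Let $f=\eta\sum_{k\ge0}\gamma^kP_{k\eta}r$ be the discrete-time value function, and write $f_v=f(x_v)$. Because $|\partial_t(e^{-\beta t}P_tr)|\le Ce^{-\beta t}$, we have $\|f-f^\star\|_\infty\le C\eta$.

On every configuration, define
$$F=\eta(I-\gamma ES)^{-1}R,\qquad \tilde F=\eta(I-\gamma\tilde ES)^{-1}R,\qquad \delta=(I-E)SF.$$
All their entries are bounded by $C$. The vectors $F,\tilde F$ are invariant, and $F,\delta$ do not depend on the labels.

Let $\mathcal E$ be the event that $x_{v^+}\in D_{A(x_v)}$ whenever $v^+\ne\partial$. It is invariant, does not depend on the labels, and has probability at least $1-1/N$. The theorem rests on three lemmas.

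**Lemma 2.** *For $\Pi\in\{E,\tilde E\}$ and $K=(I-\gamma\Pi S)^{-1}$, the operator norms of $(I-\Pi)SK$ and $K(I-\Pi)$ are at most $C\eta^{-1/2}$. Moreover, $\sum_{k\le N}(\hat f(x_k)-F_k)^2\le CN(\eta+1/T)$.*

**Lemma 3.** *We have $\mathbb E\|\tilde F-f\|^2\le C\eta M\log^3T$.*

**Lemma 4.** *For $\Phi=(F-f)1_{\mathcal E}$, we have $\mathbb E|\langle\Phi,\tilde F-F\rangle|\le C\rho\sqrt N\,\mathbb E\|\Phi\|$.*

With $\Phi$ as in Lemma 4, write $\|\Phi\|^2=\langle\Phi,\tilde F-f\rangle+\langle\Phi,F-\tilde F\rangle$. Lemmas 3 and 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\|\Phi\|^2\le C\eta M\log^3T+C\rho^2N.$$
The event $\mathcal E^c$ contributes at most $C$ to $\mathbb E\|F-f\|^2$. Lemma 2 and the bound on $f-f^\star$ now prove the theorem. ∎

#### 4.2.1 Proof of Lemma 2

Since $\|S\|_{\rm op}\le1$, we have $\|K\|_{\rm op}\le C/\eta$. If $u=Ky$, then
$$\|u-y\|^2\le\|\Pi Su\|^2\le\|u\|^2-\|(I-\Pi)Su\|^2 .$$
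Hence $\|(I-\Pi)Su\|^2\le2\langle u,y\rangle\le C\|y\|^2/\eta$. If instead $u=K^\top y$, then $\|u-y\|^2\le\|u\|^2-\|(I-\Pi)u\|^2$, and the second norm bound follows in the same way.

Now take $\Pi=E$, and regard $\hat f$ as the vector of fitted values. Equation (1) reads
$$\hat f=KE(\eta\kappa_0R+\eta\kappa_1SR+\tau e_N),\qquad \tau=\eta\kappa_1R_{N+1}+\gamma\hat f(x_{N+1}).$$
Using $KES=(K-I)/\gamma$, we obtain
$$\hat f-F=(\kappa_0+\kappa_1/\gamma-1)F-\eta\kappa_0K(I-E)R-\eta\kappa_1R/\gamma+\tau KEe_N .$$
The first three terms have squared norm at most $C\eta N$. The entries of $KEe_N$ lie in $[0,1]$, since $(I-\gamma ES)\mathbf 1\ge Ee_N$. They sum to at most $1/(1-\gamma)$, since the columns of $ES$ sum to at most one. So the last term has squared norm at most $C/\eta=CN/T$. ∎

#### 4.2.2 Proof of Lemma 3

Put $a=\gamma^{-1}-1\asymp\eta$ and $J=\lceil1/\eta\rceil$. Define
$$z=\eta R/\gamma-af,\qquad \bar z=z([N])/N,$$
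and, when $v^+\neq\partial$,
$$\varepsilon_v=z_v+f_{v^+}-f_v,\qquad \zeta_v=\varepsilon_v-\bar z.$$
We have $|z_v|\le C\eta$, so sums of at most $J$ consecutive values of $\varepsilon$ or $\zeta$ are bounded by $C$. Along a labelled chain, the $\varepsilon_v$ are martingale differences, because $f=\eta r+\gamma P_\eta f$. Their conditional variances are at most $C\eta$, because $f^\star$ is Lipschitz.

Azuma's inequality, applied to blocks of $J$ steps, shows that the invariant event
$$\mathcal E'=\{N\bar z^2\le C\eta\log T\}$$
has probability at least $1-1/T$. Let $\Phi=(\tilde F-f-\bar z/a)1_{\mathcal E'}$, which is invariant and has entries bounded by $C$. Then $\mathbb E\|\tilde F-f\|^2\le2\,\mathbb E\|\Phi\|^2+C\eta^{-1}\log T$. Since $\eta^{-1}\le\eta M$, it suffices to bound $\mathbb E\|\Phi\|^2$.

**Applying Lemma 1.** On $\mathcal E'$, we have $(I-\tilde ES)\tilde F=z-\bar z-a\Phi$. On an acyclic configuration,
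$$\sum_{w\ge v}(z_w-\bar z)=f_v-f_1-\sum_{w<v}\zeta_w,\qquad \sum_{v\le w}\Phi_v\Phi_w\ge\tfrac12\Phi([N])^2 .$$
On a cycle, $(z-\bar z)(\mathcal C)=\zeta(\mathcal C)$. Lemma 1 with $u=\tilde F$ therefore gives
$$\mathbb E\Big[\|\Phi\|^2+\frac a2\Phi([N])^2\Big]+a\mu_1[\Phi(\mathcal C)^2]\le C\,\mathbb E|\Phi([N])|+\mu_1[\Phi(\mathcal C)\zeta(\mathcal C)]-\mathbb E\sum_{w<v}\Phi_v\zeta_w .$$
By Young's inequality, the first term on the right is absorbed at a cost $C/a\le C\eta M$.

Short cycles are absorbed in the same way. Those of length $\ell\le J$ have $\mu_1$-mass at most $Ch_\ell/\ell$ and satisfy $|\zeta(\mathcal C)|\le C\eta\ell$. Their total cost is at most $Ca^{-1}\eta^2H\le C\eta M$. Thus
$$\mathbb E\|\Phi\|^2\le C\eta M+\mathcal D,\qquad \mathcal D:=\mu_1\big[\Phi(\mathcal C)\zeta(\mathcal C)1\{|\mathcal C|>J\}\big]-\mathbb E\sum_{w<v}\Phi_v\zeta_w.\tag{9}$$

**Matching paths with loops.** For two visits, define
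$$g(v,w)=\frac{\chi_v\chi_w\,1\{A(x_v)=A(x_w)\}}{\theta^2\,\xi(A(x_v))}.$$
Let $n_0=\lceil1/(\eta T)\rceil$, so that $N/n_0\le T^2$ and $Nn_0\le M$. Fix a lag $1\le j<N$ and put $L=N-j$. For integers $0\le p,q<L$, set
$$n(p,q)=\min\{p,q,L-p,L-q\},\qquad \omega(p,q)=\frac1{L\max\{n(p,q),n_0\}} .$$
On an acyclic configuration, for $v>j$ and $p=v-j-1$, define
$$U_{j,v}=\sum_{s=1}^{p}\ \sum_{t=v}^{N}\omega(p,\,t-s-j)\,g(s,t).$$
On a one-cycle configuration, for $v\in\mathcal C$ and $q=|\mathcal C|-j\ge0$, define
$$U'_{j,v}=\sum_{s=1}^{L-q}\ \sum_{i=0}^{q-1}\omega(s+q-1-i,\,q)\,g(s,v^{+i}).$$
Here $s$ runs along the path, and $v^{+i}$ is the $i$-th successor of $v$. In all other cases, set $U_{j,v}$ and $U'_{j,v}$ to zero. Each sum is a weighted count of the intersections between two disjoint stretches.

**Lemma 5.** *(a) Let $\Psi_v$ be a bounded function of invariant quantities, of $v$, and of the list of its $j$ nearest predecessors. Then*
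$$\mathbb E\sum_v\Psi_vU_{j,v}=\mu_1\Big[\sum_{v\in\mathcal C}\Psi_vU'_{j,v}\Big].$$
*(b) Let $\mathbb E^\otimes$ denote expectation when the two stretches are independent stationary labelled chains. Then $\sum_p\mathbb E^\otimes(1-U_{j,v})^2$ and $\sum_q\mathbb E^\otimes(1-U'_{j,v})^2$ are both at most*
$$V_L:=4n_0+\frac{CM\log T}{\max\{L,n_0\}}.$$

We first finish the proof of Lemma 3. From now on, restrict $\mu_1$ to $\{|\mathcal C|>J\}$. This does not affect Lemma 5(a) for $j\ge J$.

Let $\zeta_{v,j}$ and $\varepsilon_{v,j}$ be the values of $\zeta$ and $\varepsilon$ at the $j$-th predecessor of $v$. The index ranges over $1\le j<v$ on a path, and over $1\le j\le|\mathcal C|$ on a cycle. Put
$$Z_v=(1-U_{J,v})\sum_{j\le J}\zeta_{v,j}+\sum_{j>J}(1-U_{j,v})\zeta_{v,j},$$
and define $Z'_v$ likewise with $U'$. By Lemma 5(a), the terms containing $U$ and $U'$ cancel in the following difference, so
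$$\mathcal D=\mu_1\Big[\sum_{v\in\mathcal C}\Phi_vZ'_v\Big]-\mathbb E\sum_v\Phi_vZ_v.\tag{10}$$

**Bounding the residuals.** On $\mathcal E'$, the Cauchy–Schwarz inequality gives
$$Z_v^2\le C(1-U_{J,v})^2+C\Big(\sum_{j>J}(1-U_{j,v})\varepsilon_{v,j}\Big)^2+C\eta\log T\sum_{j>J}(1-U_{j,v})^2,\tag{11}$$
and the same holds for $Z_v'$. The path visits $v\le J$ contribute at most $CJ$ in total.

For every other $v$, on a path or a cycle, the right side of (11) does not involve the $J$ transitions leading into $v$. Integrating these out produces the factor $P_{J\eta}(\cdot,x_v)$, which is at most $C\xi(x_v)$ by (2). At the cost of a constant, we may therefore integrate (11) under $\mathbb E^\otimes$.

Under $\mathbb E^\otimes$, the coefficient of $\varepsilon_{v,j}$ depends only on the other stretch and on strictly earlier visits of its own stretch. The middle sum in (11) is thus a martingale transform. Its second moment is at most $C\eta\sum_{j>J}\mathbb E^\otimes(1-U_{j,v})^2$, and likewise for $U'$.

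Now sum over $v$ for paths, and over the cycle length for rooted cycles. Lemma 5(b) yields
$$\mathbb E\Big[1_{\mathcal E'}\sum_vZ_v^2\Big]+\mu_1\Big[1_{\mathcal E'}\sum_{v\in\mathcal C}Z_v'^2\Big]\le C\Big(J+V_{N-J}+\eta\log T\sum_{L\le N}V_L\Big)\le C\eta M\log^3T=:\mathcal B .$$

We also need the norm of $\Phi$ under $\mu_1$. For $x\ge0$, we have $1\le2x+4(1-x)^2$ and $x\le2+(1-x)^2$. Apply the first inequality to $U'_{J,v}$, then Lemma 5(a) with $\Psi_v=\Phi_v^2$, and then the second inequality to $U_{J,v}$. Since $|\Phi_v|\le C$, this gives
$$\mu_1\Big[\sum_{v\in\mathcal C}\Phi_v^2\Big]\le4\,\mathbb E\|\Phi\|^2+CV_{N-J}.$$
Equations (9) and (10) now imply
$$\mathbb E\|\Phi\|^2\le C\mathcal B+C\sqrt{\mathcal B\,(\mathbb E\|\Phi\|^2+\mathcal B)},$$
and hence $\mathbb E\|\Phi\|^2\le C\mathcal B$. ∎

**Proof of Lemma 5:** (a) Consider a nonzero term $(s,t)$ of $U_{j,v}$. The visits $s$ and $t$ lie in the same class, so exchanging their successors is a rewiring. It detaches the cycle $\{s+1,\dots,t\}$, which contains $v$ and its $j$ predecessors in their original order.

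In the new configuration, $q=t-s-j$ and $t=v^{+i}$ with $i=t-v$. Hence $0\le i<q$ and $p=s+q-1-i$. Conversely, for a nonzero term $(s,i)$ of $U'_{j,v}$, the same exchange inserts the cycle into the path. These two maps are inverse to each other, and they preserve $\mu$, $\omega$, $g$ and $\Psi_v$.

(b) We first show that, for independent stretches of length at most $N$ and any real coefficients,
$$\operatorname{Var}\sum_{s,t}c_{st}\,g(s,t)\le CM\sum_{s,t}c_{st}^2.\tag{12}$$
Define vectors in $\mathbb R^m$ by
$$\phi_s(A)=\frac{\chi_s1\{x_s\in A\}}{\theta\sqrt{\xi(A)}}-\sqrt{\xi(A)}.$$
They have mean zero, and
$$g(s,t)-1=\langle\phi_s,\phi_t\rangle+(\chi_s/\theta-1)+(\chi_t/\theta-1).$$
The labels are independent, so the last two terms contribute at most $CN\sum c_{st}^2$.

The first term is a stationary field on $\mathbb Z^2$. Its covariance at lag $(i,k)$ is $\langle\Sigma_i,\Sigma_k\rangle_F$, where $\Sigma_i=\mathbb E\phi_0\phi_i^\top$. For $i\ne0$, equations (2) and (4) give
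$$|\Sigma_i(A,A')|\le Ch_{|i|}\sqrt{\xi(A)\xi(A')}.$$
For every $k$,
$$\sum_{A,A'}\sqrt{\xi(A)\xi(A')}\,|\Sigma_k(A,A')|\le\theta^{-2}\,\mathbb E\chi_0\chi_k+1\le3.$$
So the covariance is at most $Ch_{\max(|i|,|k|)}$ in absolute value when $(i,k)\ne(0,0)$. At the origin it is at most $4m$, since $0\preceq\Sigma_0\preceq I/\theta$. The absolute covariances sum to at most $4m+CH\le CM$, which proves (12).

In both $U$ and $U'$, the terms with a given pair $(p,q)$ are indexed by
$$\max\{0,p-q\}<s\le\min\{p,L-q\}.$$
There are exactly $n(p,q)$ of them. Since $\mathbb E^\otimes g=1$,
$$0\le1-\mathbb E^\otimes U_{j,v}\le\frac1L\,\#\{q:\ n(p,q)<n_0\}\le1 .$$
Each value of $n(p,q)$ is taken by at most $4L$ pairs. The squared biases therefore sum to at most $4n_0$. By (12), the variances sum to at most
$$CM\sum_{p,q}n(p,q)\,\omega(p,q)^2\le\frac{CM}L\sum_{i=1}^L\frac{i}{\max\{i,n_0\}^2}\le\frac{CM\log T}{\max\{L,n_0\}}.$$
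Exchanging the roles of $p$ and $q$ gives the bound for $U'$. ∎

#### 4.2.3 Proof of Lemma 4

Let $W=(I-\gamma\tilde ES)^{-\top}\Phi$, which is invariant and vanishes off $\mathcal E$. The resolvent identity and $\tilde EE=E$ give
$$\langle\Phi,\tilde F-F\rangle=\gamma\langle\tilde EW,\delta\rangle .$$
The entries of $\delta$ sum to zero on each cell. Suppose that the set $G$ of visits with label $1$ in a cell is nonempty. That cell then contributes
$$\sum_{v\text{ in the cell}:\ \chi_v=0}\big(W_v-W(G)/|G|\big)\,\delta_v$$
to $\langle\tilde EW,\delta\rangle$. Let $\mathcal T$ be the expected sum of the absolute values of all these terms, over all such cells.

On $\mathcal E$, by (4), a configuration with $\chi_v=0$ has at most $\rho\le1$ times the density of the same configuration with $\chi_v=1$. In a visited cell with no label $1$, change the label of the first visit to $1$. This leaves $\tilde E$, $W$ and $\delta$ unchanged, so these cells contribute at most $\mathcal T$ as well. Hence $\mathbb E|\langle\Phi,\tilde F-F\rangle|\le2\mathcal T$.

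Next, change the label of $v$ to $1$ in each term of $\mathcal T$. The visit $v$ now belongs to a class $G$ of size $k\ge2$. Put
$$b_v=e_v-\frac{1_{G\setminus\{v\}}}{k-1},\qquad E^v=\tilde E+\frac{b_vb_v^\top}{\|b_v\|^2},\qquad \lambda_\gamma=\frac{\det(I-\gamma E^vS)}{\det(I-\gamma\tilde ES)}.$$
The matrix $E^v$ is the class projection before the change of label. The Sherman–Morrison formula gives $\Phi^\top(I-\gamma E^vS)^{-1}b_v=\langle W,b_v\rangle/\lambda_\gamma$. Therefore
$$\mathcal T\le\rho\,\mathbb E\sum_{G:\,|G|\ge2}\ \sum_{v\in G}\frac{|\langle W,b_v\rangle|\,|\delta_v|}{\lambda_\gamma}.$$

Condition on the orbit of the configuration under rewirings. The configuration is then uniform among the acyclic members of the orbit, and $\lambda_\gamma,\delta_v$ depend only on the successor of $v$. Apply (8) to both $\tilde E$ and $E^v$. It shows that a given successor has conditional probability $\lambda_1/k$, where $\lambda_1$ is the ratio above with $\gamma=1$. Appendix A.2 proves that, on acyclic configurations,
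$$0<\lambda_1\le2\lambda_\gamma.\tag{13}$$
The conditional mean of $|\delta_v|/\lambda_\gamma$ is thus at most $\frac2k\sum_{w\in G}|\delta_w|$. Also, $|\langle W,b_v\rangle|\le2|((I-\tilde E)W)_v|$. By the Cauchy–Schwarz inequality,
$$\mathcal T\le4\rho\,\mathbb E\big[\|(I-\tilde E)W\|\,\|\delta\|\big].$$
Lemma 2 bounds the two norms by $C\eta^{-1/2}\|\Phi\|$ and $C\sqrt{\eta N}$, respectively. ∎

### 4.3 Proof of Theorem 2

By (2), two samples at lag $j$ share a cell with probability at most $C(1+h_j)/m$.

**Part (a).** Let $n=\lfloor c_1\min\{m/N,1/\eta\}\rfloor$ for a small constant $c_1$, and put $t=n\eta$. Once $c_1$ is fixed, the hypotheses ensure $n\ge1$, and so $t\asymp\min\{1,m\eta^2/T\}$.

For $k\le N-n$, let $\mathcal I_k$ be the event that no sample in the window $\{k,\dots,k+n-1\}$ shares a cell with a sample outside it. At most $2\min\{j,n\}$ pairs at lag $j$ have exactly one index in the window. Hence
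$$\mathbb P(\mathcal I_k^c)\le C(nN+H)/m.$$
By (6), this can be made smaller than any prescribed constant through the choice of $c_1$ and of the constants in the hypotheses.

On $\mathcal I_k$, summing (1) over the cells of the window gives $|\hat f(x_{k+n})-\hat f(x_k)|\le Ct$. By Itô's formula, $Y=f^\star(x_{k+n})-f^\star(x_k)$ satisfies $\mathbb EY^2\ge\beta v_{\rm MC}\,t$ and $\mathbb EY^4\le Ct^2$ when $t$ is small. Since $v_{\rm MC}>0$, the Cauchy–Schwarz inequality gives $\mathbb E[Y^21_{\mathcal I_k}]\ge\beta v_{\rm MC}\,t/2$. It follows that
$$\mathbb E(\hat f-f^\star)^2(x_k)+\mathbb E(\hat f-f^\star)^2(x_{k+n})\ge\beta v_{\rm MC}\,t/6-Ct^2\ge ct.$$
Averaging over $k$ proves (a).

**Part (b).** We may assume $\Delta\le1$. Let $F^0=\eta(I-\gamma S)^{-1}R$ be the vector of discrete returns. Accounting for reward noise, the Riemann sum and the truncation at time $T$, we have
$$\mathbb E(F^0_k-G_k)^2\le C(\eta+\gamma^{2(N-k)}).$$
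The last assertion of Lemma 2 does not use labels, so it remains to compare $F$ with $F^0$.

We have $F^0-F=\gamma(I-\gamma S)^{-1}\delta$. On a cell with $k$ visits, $\delta$ sums to zero and therefore equals $\frac1k\sum_{v<w}(\delta_v-\delta_w)(e_v-e_w)$, where the sum is over pairs in that cell. Moreover,
$$\|(I-\gamma S)^{-1}(e_v-e_w)\|_1\le2\,\frac{1-\gamma^{w-v}}{1-\gamma}\le C\min\{w-v,\,1/\eta\}.$$
The entries of $\delta$ and $F-F^0$ are bounded, so
$$\frac1N\mathbb E\|F-F^0\|^2\le\frac CN\mathbb E\|F-F^0\|_1\le\frac Cm\sum_{j<N}\min\{j,1/\eta\}(1+h_j)\le\frac{C(N/\eta+H)}m .$$
Together with (6), this proves (b). ∎

## 5 Discussion

With fine indicator features, the error of LSTD at the observed states is governed by how often the trajectory meets itself. Coverage of the cells is not needed. This gives a capacity of about $T/\eta^2$ features and the critical dimension four. Three questions remain open.

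- The upper and lower bounds on the statistical term differ by $\log^3T$. We do not know whether any logarithm is needed.
- We make no claim about cells wider than one step. In particular, the negative result for $d\ge4$ concerns the regime $\Delta\to0$.
- Lemma 1 relies on the fact that $\tilde E$ is an average of permutation matrices. We do not know whether smooth local features, such as splines, show the same transition.

## References

[AB51] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 1951.

[Aro67] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.*, 1967.

[CR23] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

[DEK50] A. Dvoretzky, P. Erdős and S. Kakutani. Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. (Szeged)*, 1950.

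[DF80] P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.*, 1980.

[DLM20] M. Dereziński, F. Liang and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

[DW22] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.

[GO11] S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 2011.

[LGM10] A. Lazaric, M. Ghavamzadeh and R. Munos. Finite-sample analysis of LSTD. *ICML*, 2010.

[LJ11] Y. Le Jan. *Markov Paths, Loops and Fields*. Springer, 2011.

[LWCC24] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.*, 2024.

[Mou25] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv preprint, February 2025.

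[Mou26] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

[MSS18] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.

[MZ24] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.

[Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[She91] S.-J. Sheu. Some estimates of the transition density of a nondegenerate diffusion Markov process. *Ann. Probab.*, 1991.

[Tho22] V. Thomas. On the role of overparameterization in off-policy temporal difference learning with linear function approximation. *NeurIPS*, 2022.

[Whi55] P. Whittle. Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B*, 1955.

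[X+22] C. Xiao, B. Dai, J. Mei, O. Ramirez, R. Gummadi, C. Harris and D. Schuurmans. Understanding and leveraging overparameterization in recursive value estimation. *ICLR*, 2022.

## Appendix A: Proofs of some auxiliary results

### A.1 Proof of (4)

Let $x_A$ be the center of $A$, and let $D_A$ be the ball around it of radius $C\sqrt{\eta\log N}$. When $\Delta\le1$, the cell has diameter at most $\sqrt{d\eta}$. For $C$ large, the Gaussian bound in (3) gives $P_\eta(x,D_A)\ge1-N^{-2}$ for all $x\in A$. The gradient bound in (3) gives
$$|\log P_\eta(x,y)-\log P_\eta(x_A,y)|\le\rho_0:=C\Delta\qquad(x\in A,\ y\in D_A).$$
Let $Q_A$ be $P_\eta(x_A,\cdot)$ conditioned on $D_A$, and put $\theta=e^{-\rho_0}(1-N^{-2})$ and $\rho=e^{\rho_0}/\theta-1$. Then (4) holds and $(1+\rho)\theta\ge1$. Since $N\ge4$, the stated bounds on $\theta$ and $\rho$ hold once $\rho_0\le1/4$. ∎

### A.2 Proof of (13)

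By (8), both determinants in $\lambda_1$ are positive. In particular, the substochastic matrix $\tilde ES$ has spectral radius less than one.

Let $G_1=\{v\}$ and $G_2=G\setminus\{v\}$, and let $E^-$ be $\tilde E$ with its $G$-block set to zero. Then $0\le E^-S\le\tilde ES$ entrywise. For $0<\gamma\le1$, the numbers
$$\Gamma_{ij}=\gamma\,1_{G_i}^\top S(I-\gamma E^-S)^{-1}1_{G_j}=\gamma\,1_{G_i}^\top(I-\gamma SE^-)^{-1}S\,1_{G_j}$$
are therefore well defined, nonnegative and nondecreasing in $\gamma$.

We have $(I-\gamma E^-S)\mathbf 1\ge1_G$ and $\mathbf 1^\top(I-\gamma SE^-)\ge1_G^\top$. Hence the $i$-th row and the $i$-th column of $\Gamma$ each sum to at most $|G_i|$. With $d_i=|G_i|-\Gamma_{ii}$, this says that $\Gamma_{12},\Gamma_{21}\le\min\{d_1,d_2\}$.

Put $\alpha_1=d_1-\Gamma_{12}$ and $\alpha_2=d_2-\Gamma_{21}$. The matrix determinant lemma gives
$$\frac{k-1}{k}\lambda_\gamma=\frac{d_1d_2-\Gamma_{12}\Gamma_{21}}{\alpha_1+\alpha_2}=\frac{d_1\alpha_2+\Gamma_{21}\alpha_1}{\alpha_1+\alpha_2}=\frac{d_2\alpha_1+\Gamma_{12}\alpha_2}{\alpha_1+\alpha_2}.$$
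The last two expressions show that this quantity lies between $\frac12\min\{d_1,d_2\}$ and $\min\{d_1,d_2\}$. Each $d_i$ is nonincreasing in $\gamma$, so $\lambda_1\le2\lambda_\gamma$. ∎

## Appendix B: Proof of Corollary 2

Fix one of the averaging cubes $B$, so that $1/\xi(B)\le CT^{3/2}$. Count the samples in $B$ among $\lfloor N/4\rfloor$ consecutive ones. By (2), and because $d\le3$ and $\eta\le1/T$, the variance of this count divided by its squared mean is at most
$$\frac CN\Big(T^{3/2}+\sum_{j\ge1}\min\{T^{3/2},(j\eta)^{-3/2}\}\Big)\le CT^{-1/2}.$$
The count therefore falls below half its mean with probability at most $CT^{-1/2}$.

By (2), the joint law of the first and last quarters of the trajectory is at most $C$ times the product of their laws. Hence $B$ contains at least $N\xi(B)/16$ samples, except with probability $C/T$. In that case, Jensen's inequality and the Lipschitz property of $f^\star$ give
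$$\int_B(\bar f-f^\star)^2\,\xi\le\frac{C\xi(B)}T+\frac{32}N\sum_{k:\,x_k\in B}(\hat f-f^\star)^2(x_k).$$
Otherwise the integral is at most $C\xi(B)$. Taking expectations and summing over $B$ proves the corollary. ∎
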